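# Overlap Group Lasso Without a Finite Basis: Variable Selection for Measurable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract -** Guarantees for variable selection in nonlinear systems usually rest on a finite basis expansion or on smoothness. This paper removes both. The nonlinearity is any square integrable function that is bounded apart from polynomial growth at the edge of the signal range. The noise is additive and iid, with an unknown law of finite variance. Feedback is allowed, provided that each new signal has a conditional density with an upper bound and a mild lower bound. If at most $s$ of $q$ variables contribute, with $s$ fixed and known, and $\log q=o(N)$, then a search over subsets finds exactly these variables from $N$ samples with probability tending to one. Used as weights in the overlap group Lasso, the selection retains the root-$N$ rate whenever a finite expansion is valid. For bounded systems with densities bounded above and below, and $\log q\le\sqrt N$, effects of size $\log\log N/\log N$ in Lipschitz systems can be detected while controlling false selections over all measurable systems. This order is optimal already for two variables. Further examples show that consistency is lost without local boundedness, without independence of the noise, or without a quantitative lower bound on the density.

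## 1. Introduction

A nonlinear model becomes much easier to identify once its idle variables have been removed. The decision to remove them comes first, when little is known about the nonlinearity. It is therefore natural to ask how much prior knowledge this decision really requires.

Consider the system

$$y(k)=f(x_1(k),\dots,x_q(k))+v(k),\qquad k=1,\dots,N, \tag{1}$$

with unknown $f$ and iid noise $v$. The regressor $x(k)$ may consist of past inputs, as in a nonlinear finite impulse response (FIR) system, or of past inputs and outputs, as in a NARX system.

Cheng and Bai [1] assume a known finite expansion

$$f(x)=\sum_{j=1}^M\beta_j^*\phi_j(x). \tag{2}$$

Their Theorem 2.1 concerns fixed $M$ and a nonsingular Gram matrix. It states that an adaptive overlap group Lasso estimates $\beta^*$ at the rate $N^{-1/2}$ and removes the idle variables with probability tending to one. Later results allow feedback and weak excitation [2, 3], but still have finitely many parameters.

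Nonparametric methods replace (2) by smoothness. Examples are lag selection [4, 5], local order estimation [6], derivative penalties [7] and the Rodeo [8]. The closest result on dimension is due to Comminges and Dalalyan [9]. For a fixed number of contributing variables, they show that $\log q=o(N)$ is the right condition, under Sobolev smoothness and with white noise or independent observations.

Smoothness can be avoided when the law of the regressors is known [10]. In a NARX system, however, that law depends on the unknown $f$. Without either kind of knowledge, Shah and Peters [11] show that a test of conditional independence has no power beyond its level. The reason is that an idle variable can act as a proxy for fine detail of $f$ that the data have not yet resolved.

We show that the additive iid noise in (1) is enough to overcome this obstacle, given bounds on $f$ and on the signal densities. To our knowledge, Theorem 2.1 below is the first exact selection result that requires no smoothness of $f$, no smoothness or knowledge of the regressor density, and no knowledge of the noise law or its variance. It needs neither stationarity nor mixing, and it allows $\log q=o(N)$. Its excitation condition is stronger than that of [1], and Section 3 shows that some condition of this kind is necessary.

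## 2. Residual calibrated overlap group Lasso approach

We map each signal into $[0,1]$ by a known increasing function and regard $f$ as a function of the rescaled signals. List these signals in order of appearance as a sequence $z(l)$, adapted to a filtration $\mathcal G_l$. Suppose that for some integer $r\ge1$,

$$x_i(k)=z(rk-i),\qquad i=1,\dots,q.$$

The choice $r=1$ gives an FIR system. The choice $r=2$, with outputs and inputs alternating, gives a NARX system. The choice $r=q$ gives a static regression. Integrals are taken over the unit cube with Lebesgue measure.

**Assumption 2.1** There are a known integer $s\le q$ and an unknown constant $L\ge1$ such that:

1) Given $\mathcal G_{l-1}$, the signal $z(l)$ has a density $p_l$ with
$$\kappa(z)\le p_l(z)\le L,\qquad \kappa(z)=\exp\{-[z(1-z)]^{-L}\}.$$

2) The $v(k)$ have a common law with mean zero and variance at most $L^2$. Each $v(k)$ is $\mathcal G_{rk}$-measurable and independent of $\mathcal G_{rk-1}$.

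3) $f(x)=f_0(x_A)$, where $|A|\le s$ and $f_0$ is measurable with $\int f_0^2\le L^2$. For every $0<\varepsilon<1/2$, we have $|f_0|\le\varepsilon^{-L}$ on $[\varepsilon,1-\varepsilon]^{|A|}$. No variable of $f_0$ can be dropped, even after a change on a null set.

The variables in $A$ *contribute*, and the others are *idle*.

For example, rescale by the logistic function. The assumption then holds for a NARX system with any bounded measurable $f_0$, Gaussian noise, and an input made of bounded feedback plus independent Gaussian dither. It also holds for a polynomial FIR system with white Gaussian input, as simulated in [1]. Rescaling by the Cauchy distribution function accommodates Laplace noise, or Student noise of finite variance, in the NARX example.

Since $f$ need not have derivatives, we measure the importance of $x_i$ in a function $g$ by

$$I_i(g)=E\min\{1,|g(x)-g(x')|^2\},$$

where $x$ is uniform on the cube and $x'$ is $x$ with its $i$th coordinate redrawn. Then $I_i(f)>0$ exactly when $i\in A$. Minkowski's inequality gives

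$$\big|I_i(g)^{1/2}-I_i(h)^{1/2}\big|\le2\Big(\int\min\{1,|g-h|^2\}\Big)^{1/2}. \tag{3}$$

The method rests on the following observation. Take two boxes that differ only in an idle coordinate. The function $f$ has the same distribution on both, and an unknown regressor density can only reweight that distribution. A bounded reweighting can move its mean, but cannot translate it, because its support is bounded. A contributing variable, in contrast, approximately translates the law of the output once the boxes are small. We therefore measure how closely the residual laws agree across boxes, and set the selection threshold accordingly.

Write $P_N$ for the average over $k=1,\dots,N$, and $\imath=\sqrt{-1}$.

**Algorithm**

*Step 0:* Set $\eta=(\log(qN)/N)^{1/32}$, $H=\lceil\eta^{-1/s}\rceil$ and $D=H^s$. For each set $B$ of $s$ variables, divide $[0,1]^q$ into $D$ *cells* by cutting each coordinate in $B$ into $H$ equal intervals.

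*Step 1:* Call a cell $Q$ *heavy* if $P_N1_Q\ge\eta^2$. Let $\hat f_B=P_N[1_Qy]/P_N1_Q$ on heavy cells, and $\hat f_B=0$ elsewhere. Choose $\hat B$ to minimize $P_N(y-\hat f_B)^2$. Put $\hat f=\hat f_{\hat B}$ and $\hat v=y-\hat f(x)$.

*Step 2:* With $\mathcal T=\{j/N:|j|\le N\}$ and the sum running over the cells of $\hat B$, compute

$$\delta=\eta+\max_{t\in\mathcal T}\sum_Q\Big|P_N\big[1_Q\big(e^{\imath t\hat v}-P_Ne^{\imath t\hat v}\big)\big]\Big|,\qquad \ell=\log(16+1/\delta). \tag{4}$$

*Step 3:* Select

$$\hat A=\{i:I_i(\hat f)>1/\log\ell\}. \tag{5}$$

*Step 4:* Given basis functions $\phi_1,\dots,\phi_M$, let $S_i$ index those that involve $x_i$. Let $\beta$ minimize the cost of [1],

$$J(\beta)=\frac12\sum_{k=1}^N\Big[y(k)-\sum_j\beta_j\phi_j(x(k))\Big]^2+N\sum_{i=1}^q\lambda_{Ni}\|\beta_{S_i}\|. \tag{6}$$

For $i\notin\hat A$ take $\lambda_{Ni}=\infty$, which forces $\beta_{S_i}=0$. For $i\in\hat A$ take $\lambda_{Ni}=N^{-\gamma}/\|\hat\beta_{S_i}\|$, with $1/2<\gamma<1$. Here $\hat\beta$ is the least squares fit on the basis functions that involve only variables in $\hat A$.

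**Theorem 2.1** *Let Assumption 2.1 hold with $s$, $L$, $f_0$ and the noise law fixed. The numbers $q$ and $r$, the positions $A$ and the law of the signals may change with $N$. Suppose that $\log q=o(N)$.*

*1) $\mathrm{Prob}\{\hat A=A\}\to1$. No expansion (2) is needed.*

*2) Suppose in addition that the $\phi_j$ involving only variables in $A$ form a fixed finite linearly independent family in $L^2$, and that $f=\sum_j\beta_j^*\phi_j$ lies in their span. Then $\|\beta-\beta^*\|=O_P(N^{-1/2})$, and with probability tending to one, $\beta_{S_i}\ne0$ exactly for $i\in A$.*

The proof uses three lemmas. In them, $C$ denotes constants that depend only on $L$ and $s$, and $\eta$ is small in terms of $L$ and $s$. In particular $D\le2^s/\eta$. Let $\chi$ be the characteristic function of the noise, and put

$$W=f-\hat f,\qquad w_B(x)=\prod_{j\in A\cup B}\kappa(x_j).$$

The lemmas remain true if $\kappa$ is replaced by any other lower bound for $p_l$ with values in $[0,1]$. For even $n$ with $2\le n\le\sqrt N$, define

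$$\theta_n=\lceil N/n^2\rceil/N\in[n^{-2},2n^{-2}],\qquad \psi_n(u)=\sin^n(\theta_nu).$$

**Lemma 2.1** *There is an event $\mathcal E$, of probability at least $1-C\eta$, on which the following hold for every $B$ and every cell $Q$ of $B$. Let $h=1_Q\psi(f-a)$, where $|a|\le N$ and $\psi(u)$ is $1$, $\min\{1,u^2\}$ or some $\psi_n(u)$. Then*

$$\int hw_B-C\eta^{16}\le P_Nh\le C\int h+C\eta^{16}. \tag{7}$$

*Moreover,*

$$\big|P_N\big[1_Qe^{\imath tf}(e^{\imath tv}-\chi(t))\big]\big|\le C\eta^{16}\qquad(t\in\mathcal T), \tag{8}$$

$$P_N(f^2+v^2)\le1/\eta,\qquad |P_N[1_Qv]|\le C\eta^7. \tag{9}$$

Proof: Let $h$ be any fixed $[0,1]$-valued function of the coordinates $i_1<\dots<i_m$, with $m\le2s$. The variables

$$h(x(k))-E[h(x(k))\mid\mathcal G_{rk-i_1-1}]$$

are bounded martingale differences in $k$. The conditional expectation lies between $\int h\kappa(x_{i_1})\,dx_{i_1}$ and $L\int h\,dx_{i_1}$. Both integrals are fixed $[0,1]$-valued functions of the remaining coordinates, so the argument can be repeated on them.

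Since $N\eta^{32}=\log(qN)$, at most $2m$ applications of Azuma's inequality give (7) for this $h$. The failure probability is at most $(qN)^{-K}$, where $K$ can be made any constant by enlarging $C$. There are at most $q^s$ sets $B$, and polynomially many in $N$ choices of $Q$, $\psi$ and $a\in N^{-1}\mathbb Z\cap[-N,N]$. A union bound covers them all. Each $\psi$ is 2-Lipschitz and $1/N\le\eta^{16}$, so (7) extends to every $|a|\le N$.

The summands in (8) are bounded martingale differences by Assumption 2.1, and the same union bound applies.

The first part of (9) is Markov's inequality, because $Ef(x(k))^2\le L^s\int f^2$. For the second part, truncate $v$ at $T=\eta^{-8}$ and center the result. The truncated part contributes at most $CT\eta^{16}$, by Azuma's inequality and the union bound. The remainder is at most $(v^2+L^2)/T$ in absolute value, so it contributes at most $C\eta^7$. ∎

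**Lemma 2.2** *Let $B_0\supseteq A$ have $s$ elements, and let $g$ be constant on the cells of $B_0$. On $\mathcal E$,*

$$P_NW^2\le2P_N(f-g)^2+C\eta(1+\sup g^2), \tag{10}$$

$$\int\min\{1,W^2\}\,w_{\hat B}\le P_NW^2+C\eta^{15},\qquad \delta\le C\eta+2P_N|W|. \tag{11}$$

Proof: By (9), every $B$ satisfies $|\hat f_B|\le C\eta^{-3}$, and hence $|P_N[v\hat f_B]|\le C\eta^3$. Expanding the squares in the definition of $\hat B$ gives

$$P_NW^2\le P_N(f-\hat f_{B_0})^2+C\eta^3.$$

On a heavy cell, $\hat f_{B_0}$ is the sample mean of $f$ plus a noise mean of size at most $C\eta^5$. The sample mean fits $f$ at least as well as $g$ does. The other cells have total empirical mass at most $D\eta^2\le C\eta$, and on them we use $f^2\le2(f-g)^2+2g^2$. This proves (10).

The first part of (11) follows by summing (7) over the cells, with $a=\hat f(Q)$. Next, $\hat v=W+v$ and $\hat f$ is constant on cells, so (8) gives

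$$\sum_Q\big|P_N[1_Qe^{\imath t\hat v}]-\chi(t)P_N[1_Qe^{\imath tW}]\big|\le C\eta^{15}. \tag{12}$$

Therefore $\sum_Q|P_N[1_Q(e^{\imath t\hat v}-\chi(t))]|\le P_N|W|+C\eta^{15}$. The same quantity bounds $|P_Ne^{\imath t\hat v}-\chi(t)|$, and the bound on $\delta$ follows. ∎

The next lemma is the main step. It bounds the apparent importance of an idle variable by the observed number $\delta$, however poorly $\hat f$ approximates $f$.

**Lemma 2.3** *Work on $\mathcal E$. Let $\mathcal K$ be a family of cells of $\hat B$ with total volume at least $1-\varepsilon\ge1/2$. Suppose that $|f|\le F$ and $w_{\hat B}\ge\omega$ on these cells, where $F\ge1$ and $0<\omega\le1$. Then for every $i\notin A$ and every even $n$ with $CF\le n\le\sqrt N$,*

$$I_i(\hat f)\le C\left[\Big(\frac{F\log(2/\omega)}{n}\Big)^2+\varepsilon+\frac{\delta\,(2n^2)^n}{\omega}\right]. \tag{13}$$

Proof: Put $m_0=(2n^2)^{-n}$. We may assume that $\delta\le c_1m_0\omega$ for a small constant $c_1$, since otherwise (13) follows from $I_i\le1$.

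By (9), $|\hat f|\le2F$ on the cells of $\mathcal K$, so $W+4F\in[F,7F]$ there. Since $n\ge CF$, we have $7F\theta_n\le1$. On $(0,1]$ we have $\sin u\ge u/2$ and $\cot u\ge1/(2u)$. Hence

$$\psi_n\ge m_0,\qquad(\log\psi_n)'\ge\frac n{14F}\qquad\text{on }[F,7F]. \tag{14}$$

*Removing the noise.* Let $\Psi=\psi_n(W+4F)$. By the binomial theorem,

$$\Psi=\sum_{|j|\le n}b_je^{\imath j\theta_nW},\qquad \sum_j|b_j|\le1.$$

Each frequency $t=j\theta_n$ belongs to $\mathcal T$ and satisfies $|t|\le2/n$. Thus $|\chi(t)|\ge1-L^2t^2/2\ge1/2$. By (4) and (12),

$$\sum_Q\Big|P_N\Big[1_Q\Big(e^{\imath tW}-\frac{P_Ne^{\imath t\hat v}}{\chi(t)}\Big)\Big]\Big|\le2\delta .$$

Combine these inequalities with the coefficients $b_j$ and take real parts. We obtain a real number $m$, with $|m|\le2$, such that

$$\sum_Q\big|P_N[1_Q(\Psi-m)]\big|\le2\delta. \tag{15}$$

By (7) and $\eta\le\delta\le c_1\omega$, the cells of $\mathcal K$ have empirical mass at least $\omega/4$. As $\Psi\ge m_0$ on them, (15) gives $m\ge m_0-8\delta/\omega\ge m_0/2$.

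*Removing the regressor density.* For $Q\in\mathcal K$, let $a_Q=D\int_Q\Psi$ be the Lebesgue average of $\Psi$, and put

$$r_Q=|P_N[1_Q(\Psi-m)]|+C\eta^{16}.$$

Then $\sum_Qr_Q\le3\delta$. Applying (7) to $1_Q\Psi$ and to $1_Q$ gives

$$\omega a_Q\le Cm+Dr_Q,\qquad Ca_Q\ge m\omega-Dr_Q.$$

Call $Q\in\mathcal K$ *good* if $Dr_Q\le m\omega/2$. The cells that are not good have total volume at most $\varepsilon+12\delta/(m_0\omega)$. Any two good cells satisfy

$$a_Q/a_{Q'}\le C/\omega^2. \tag{16}$$

*Using that $x_i$ is idle.* Let $Q$ and $Q'$ be good cells that differ only in coordinate $i$, with $d=\hat f(Q')-\hat f(Q)\ge0$. Translation in $x_i$ carries $Q$ to $Q'$ and leaves $f$ unchanged. So (14) gives

$$a_Q\ge e^{nd/(14F)}a_{Q'}.$$

Together with (16), this yields $d\le CF\log(2/\omega)/n$. The points $x$ and $x'$ in the definition of $I_i$ are both uniform. Hence both lie in good cells except with probability $2\varepsilon+24\delta/(m_0\omega)$, and (13) follows. ∎

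Proof of Theorem 2.1: (1) We have $\eta\to0$, so $\mathrm{Prob}(\mathcal E)\to1$. Approximate $f_0$ in $L^2$ by a continuous function, and use its values at the cell centers as $g$ in (10). Since $EP_N(f-g)^2\le L^s\int(f-g)^2$, and the approximation can be arbitrarily close, $P_NW^2\to0$ in probability.

By (11), $\delta\to0$ and $\ell\to\infty$ in probability. The weight $w_{\hat B}$ has at most $2s$ factors, each bounded below on compact subsets of $(0,1)$. So (11) also gives $\int\min\{1,W^2\}\to0$ in probability. By (3), $I_i(\hat f)\to I_i(f)>0$ for $i\in A$. Thus, with probability tending to one,

$$A\subseteq\hat A\subseteq\hat B,$$

where the last inclusion holds because $I_i(\hat f)=0$ for $i\notin\hat B$.

It remains to exclude the idle variables. Work on $\mathcal E$, with $A\subseteq\hat B$ and $\ell$ large. Let $n$ be the largest even integer not exceeding $\sqrt\ell$. Then $\delta\le2e^{-n^2}$, and $n\le\sqrt N$ because $\delta\ge\eta\ge N^{-1/32}$.

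Put $\varepsilon_1=2n^{-1/(4L)}$. Let $\mathcal K$ consist of the cells whose $\hat B$-coordinates lie in $[\varepsilon_1,1-\varepsilon_1]$. Since $1/H\le\delta^{1/s}\le\varepsilon_1$, Lemma 2.3 applies with

$$\varepsilon=4s\varepsilon_1,\qquad F=n^{1/4},\qquad \omega=\exp(-sn^{1/4}).$$

For all $i\notin A$ simultaneously, it gives

$$I_i(\hat f)\le C\Big[n^{-1}+n^{-1/(4L)}+e^{-n^2+sn^{1/4}}(2n^2)^n\Big]\le C\ell^{-1/(8L)}.$$

This is below $1/\log\ell$ for large $\ell$. Hence $\hat A=A$ with probability tending to one.

(2) Let $\phi$ be the vector of basis functions that involve only variables in $A$, and let $G=P_N[\phi\phi^T]$. By linear independence, $\int\min\{1,(a^T\phi)^2\}w_A$ has a positive minimum over unit vectors $a$. The same is true for $\int h_aw_A$, where

$$h_a=\min\{1,(a^T\phi)^2\}\,1\{\|\phi\|\le T\}$$

and $T$ is large and fixed. The functions $h_a$ are uniformly Lipschitz in $a$. Applying the first part of the proof of Lemma 2.1 on a finite net shows that $G\succeq cI$ with probability tending to one, for some $c>0$.

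Martingale orthogonality and the upper density bound give $E\|P_N[\phi v]\|^2=O(1/N)$. On $\{\hat A=A\}$, therefore, $\hat\beta-\beta^*=O_P(N^{-1/2})$. For $i\in A$ we have $\beta^*_{S_i}\ne0$, so $\lambda_{Ni}=O_P(N^{-\gamma})$. The inequality $J(\beta)\le J(\hat\beta)$ yields

$$\frac c2\|\beta-\hat\beta\|^2\le\|\beta-\hat\beta\|\sum_{i\in A}\lambda_{Ni}.$$

Thus $\beta-\hat\beta=o_P(N^{-1/2})$, and both claims follow. ∎

Several remarks are in order.

- For fixed $q$ one may take $s=q$, and no sparsity bound is needed. For large $q$, Step 1 examines $\binom qs$ subsets.
- Part 2) recovers both conclusions of [1], although $M$ may now far exceed $N$. If the basis is wrong, part 1) still identifies the contributing variables.
- The condition $\log q=o(N)$ is necessary, as in [9]. Take $f=\Delta(x_j-1/2)$ with $j$ unknown, uniform regressors and standard Gaussian noise. The data carry at most $N\Delta^2$ nats about $j$. Fano's inequality then excludes consistency for a small fixed $\Delta$ whenever $\limsup(\log q)/N>0$.
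- Several ingredients have precedents. Checking residuals for independence is standard for additive noise models [12]. Bounded reweighting is the model of hidden bias in sensitivity analysis [13], and reading a shift from extremes recalls identification at infinity [14]. The weights in Step 4 follow [1, 15]. The new step is inequality (13), which needs no knowledge of the noise law.

The threshold (5) decreases slowly so that it can dominate the unknown constants. When those constants are known, false selections can be controlled uniformly. Let $\mathcal P_L$ be the class of systems that satisfy Assumption 2.1 with $1/L\le p_l\le L$ and $|f|\le L$.

**Theorem 2.2** *Fix known $L$ and $s$, and let $\log q\le\sqrt N$. There are constants $C_1,C_2$, depending only on $L$ and $s$, with the following property. Replace the threshold in (5) by $C_1(\log\ell/\ell)^2$. Then, with probability $1-o(1)$ uniformly over $\mathcal P_L$:*

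*1) No idle variable is selected.*

*2) If $f$ is $L$-Lipschitz, every variable with $I_i(f)\ge C_2(\log\log N/\log N)^2$ is selected.*

Proof: Use the lemmas with $\kappa\equiv1/L$, and work on $\mathcal E$.

(1) In Lemma 2.3 take all cells, with $\varepsilon=0$, $F=L$ and $\omega=L^{-2s}$. Let $n$ be the largest even integer not exceeding $\ell/(4\log\ell)$. For large $\ell$ we have $(2n^2)^n\le e^{\ell/2}$ and $\delta\le2e^{-\ell}$. So every idle variable has $I_i(\hat f)\le C(\log\ell/\ell)^2$. For bounded $\ell$, enlarge $C_1$ until the threshold exceeds one.

(2) In (10), let $g$ take the values of $f$ at the cell centers. Then $P_NW^2\le C\eta^{1/s}\le CN^{-c}$, where $c>0$ depends only on $s$. By (11), $\ell\ge c'\log N$ for some $c'>0$, and $\int\min\{1,W^2\}\le CN^{-c}$. Now apply (3). ∎

## 3. Worst-case examples

The limits of Theorems 2.1 and 2.2 are best seen from exact examples, which we give in place of simulations. Throughout, $q=r=s=2$ and the samples are iid. The variable $x_2$ is uniform, $x_1$ is drawn given $x_2$, and the question is whether $x_1$ contributes.

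We use a device of the kind introduced in [11], which hides a random variable inside a function of $x_2$. Consider a law for $(x_1,x_2,U)$ under which the conditional law of $(x_1,U)$ given $x_2$ is constant on each interval of a finite dyadic partition. Let

$$y=f_1(x_2)+U+v, \tag{17}$$

with $v$ an independent standard Gaussian variable.

Refine the partition into $K$ equal bins. Independently for each bin, draw a value from the law of $U$ on that bin, and call the resulting step function $g(x_2)$. Then let $x_1$ have its conditional law given $x_2$ and $U=g(x_2)$. Every realization is a system

$$y=f_1(x_2)+g(x_2)+v \tag{18}$$

in which $x_1$ is idle. Given that the $N$ values of $x_2$ fall in distinct bins, the data from (18), averaged over the draws, have the same law as the data from (17). The two laws therefore differ by at most $N^2/K$ in total variation.

The first example shows that the rate in Theorem 2.2 is optimal, even against linear systems. It uses moment matching in the manner of [16, 17].

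**Theorem 3.1** *Let $L\ge9$ and $\Delta=c\log\log N/\log N$, for a small absolute constant $c$. For large $N$, the class $\mathcal P_L$ contains a system with $f=\Delta(x_1-1/2)$, so that $I_1(f)=\Delta^2/6$, for which the following holds. Any rule whose probability of selecting an idle variable is at most $\alpha$ throughout $\mathcal P_L$ selects $x_1$ in this system with probability at most $\alpha+o(1)$.*

Proof: Let $\mu$ be the probability density proportional to $e^{-|u|/\Delta}$ on $[-1,1]$. The linear system has uniform regressors and noise law $\mu*N(0,1)$.

For $|a|\le\Delta/2$, put $\mu_a=\mu(\cdot-a)$. When $\Delta$ is small, $\mu_a$ has mass at most $4e^{-1/(2\Delta)}$ outside $[-1/2,1/2]$, and $\mu_a\ge e^{-1/(4\Delta)}$ on $[-1/4,1/4]$. Let $\pi_j$ be the orthonormal Legendre polynomials of $[-1/4,1/4]$. Define

$$h_a(u)=1\{|u|\le1/4\}\sum_{j=0}^n\pi_j(u)\int_{|u'|>1/2}\pi_j(u')\mu_a(u')\,du',$$

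$$\nu_a=\mu_a1_{[-1/2,1/2]}+h_a.$$

By construction, $\nu_a$ and $\mu_a$ have the same moments of orders $0,\dots,n$.

Since $|\pi_j|\le C^{j+1}$ on $[-2,2]$, we have $|h_a|\le C^{n+1}e^{-1/(2\Delta)}$, with absolute constants. Take $n=\lfloor c_1/\Delta\rfloor$ with $c_1$ small. Then $|h_a|\le\mu_a/2$, so $\nu_a$ is a probability density on $[-1/2,1/2]$. On that interval $\mu_a/\mu_{a'}\le e$, and hence $\nu_a/\nu_{a'}\le3e<9$.

Expand the shifted Gaussian density in Hermite polynomials, and use the matched moments. For large $n$,

$$\|(\nu_a-\mu_a)*N(0,1)\|_1\le2\sum_{j>n}\frac{2^j}{\sqrt{j!}}\le e^{-(n\log n)/3}.$$

With $c=c_1/6$, the right side is $N^{-2+o(1)}$.

Now use (17) with uniform regressors and $f_1=0$. Given the regressors, let $U$ have density $\nu_a$, where $a=\Delta(x_1-1/2)$. The law of $N$ samples is then within $o(1)$ of that of the linear system. The conditional density of $x_1$ given $U$ lies in $[1/9,9]$, so every system (18) belongs to $\mathcal P_L$ and has $x_1$ idle. Taking $K\ge N^3$ completes the proof. ∎

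The next result shows that none of the three parts of Assumption 2.1 can simply be discarded. Its alternating construction is in the spirit of [18].

**Theorem 3.2** *For $q=2$ and iid samples, no rule satisfies $\mathrm{Prob}\{\hat A=A\}\to1$ for every system in any one of the following classes.*

*(a) The regressor density lies in $[1/9,9]$, the noise has finite variance and is independent of the regressors, and $\int e^{|f|}<\infty$.*

*(b) The regressor density lies in $[1/9,9]$, $|f|\le1$, and given the regressors the noise has mean zero and constant variance.*

*(c) The noise is independent standard Gaussian, $|f|\le1$, and the regressor density is at most $2$ and bounded below on each compact subset of $(0,1)^2$.*

Proof: Suppose that a rule is consistent, and let $E_N$ be the event that it selects $x_1$ from $N$ samples. We construct systems $M_n$ with standard Gaussian noise and step nonlinearities $f_n(x_2)$. Start from uniform regressors, $f_0=0$ and $N_0=1$.

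At stage $n$, choose a dyadic interval $R_n\subset[2^{-n},2^{1-n})$ and a number $0<\Delta_n\le2^{-n-1}$ such that

$$|R_n|+80\Delta_n\le\frac{2^{-n}}{10N_{n-1}}. \tag{19}$$

Under $M_{n-1}$, the variable $x_1$ is still uniform given $x_2\in R_n$. Put $S=\operatorname{sign}(x_1-1/2)\,1\{x_2\in R_n\}$. Given the regressors, draw $\xi$ as follows.

- In case (a), $\xi$ is $S$ plus an independent standard Laplace variable.
- In case (b), if $S\neq0$, then $\xi=S$ with probability $3/4$ and $\xi=-S$ otherwise. If $S=0$, then $\xi=\pm\sqrt3/2$ with equal probabilities.
- In case (c), $\xi=S$.

Keep the regressors of $M_{n-1}$ and let $y=f_{n-1}(x_2)+\Delta_n\xi+v$. This system belongs to the class in question, and $x_1$ contributes. In case (b), note that $\xi$ has conditional mean $S/2$ and conditional variance $3/4$. By consistency, there is $N_n>N_{n-1}$ for which $E_{N_n}$ has probability above $0.9$.

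Apply (17)–(18) with $U=\Delta_n\xi$, and write the hidden function as $\Delta_ng_n$. The regressor density changes only for $x_2\in R_n$. There it lies in $[2/(1+e^2),2]$ in case (a), in $[1/2,3/2]$ in case (b), and in $\{0,2\}$ in case (c). In case (c), mix it with the uniform density, with weight $0.01/N_n$.

For large $K$, the probability of $E_{N_n}$, averaged over the draws, exceeds $0.8$. Since $Ee^{|\xi|/2}<4$, Markov's inequality shows that $\int e^{|g_n|/2}>40$ has probability at most $0.1$. So some draw gives a system $M_n$, with $f_n=f_{n-1}+\Delta_ng_n$, such that

$$M_n(E_{N_n})>0.7,\qquad \int e^{|g_n|/2}\le40.$$

In particular $\int|g_n|\le80$. The laws of one sample under $M_n$ and $M_{n-1}$ therefore differ in total variation by at most the left side of (19).

Hence $M_n$ converges to a system $M_\infty$ with $f=\sum_n\Delta_ng_n(x_2)$, in which $x_1$ is idle. In case (a), convexity and $\sum_n2\Delta_n\le1$ give $\int e^{|f|}\le40$. In cases (b) and (c), $|f|\le1/2$. The intervals $R_n$ are disjoint and accumulate only at zero, so the density conditions also hold. Thus $M_\infty$ belongs to the class.

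By (19), the laws of $N_n$ samples under $M_\infty$ and $M_n$ differ by at most $0.1$. So $M_\infty(E_{N_n})>0.6$ for every $n$, which contradicts consistency. ∎

## 4. Concluding remarks

Under Assumption 2.1, neither a finite basis nor smoothness is needed to find the contributing variables, even with feedback and with $\log q=o(N)$. When a finite basis is correct, the overlap group Lasso keeps its root-$N$ rate. For bounded systems with densities bounded above and below, the price of guarding against every measurable nonlinearity is a detection limit of order $\log\log N/\log N$.

These results describe what is possible, and the algorithm is not tuned for short records. For large $q$ it needs a fixed known bound $s$ and a search over subsets. The lower bounds are proved for independent samples, so particular FIR or NARX families may admit faster rates. Determining those rates remains open.
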